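# The sequence of averages tolerates adversarial labels on Gaussian inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequence of averages (SoA) of Kaul and Gordon repeatedly averages the data and discounts the examples on which the average is confident. It never checks whether a prediction was right, and never revises a layer. Its authors asked whether it provably produces good classifiers, and whether it can fit data that linear classifiers cannot fit efficiently. We answer both questions for the unmodified algorithm.

On standard Gaussian inputs in $\mathbb R^n$ with arbitrary labels, SoA with small steps has error $O(\mathrm{opt})+\epsilon$, where opt is the error of the best halfspace through the origin. It needs $\tilde O(n/\epsilon)$ examples, however many further layers are appended. One of its layers, used alone, achieves the same error with $O(n/\epsilon)$ examples, which is optimal (at constant confidence and $\epsilon\ge e^{-n}$). The analysis extends to adversarial noise on top of bounded margin-dependent noise, and to certain inputs that are discrete in all directions but one.

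We also construct data on which SoA, with larger steps, is nearly perfect, and on which finding a weakly correlated halfspace is NP-hard although a nearly perfect one exists. Without assumptions on the inputs, SoA can fail even in the absence of noise.

## 1. Introduction

A learner receives independent examples $(x,y)\in\mathbb R^n\times\{-1,1\}$, with $n\ge2$, and returns a possibly randomized classifier $f$. We measure it by its error or, equivalently, its correlation:

$$\operatorname{err}(f)=\mathbf P(f(x)\ne y),\qquad \chi(f)=1-2\operatorname{err}(f).$$

The usual baseline is opt, the least error of a halfspace $\operatorname{sgn}\langle w,x\rangle$. When the labels are arbitrary, approaching this baseline is difficult even for standard Gaussian inputs. There are four familiar approaches.

*Averaging* returns the halfspace defined by the mean of $yx$. It tolerates random label flips (Servedio, 1999). With arbitrary labels, its guarantee is $O(\mathrm{opt}\sqrt{\log(1/\mathrm{opt})})+\epsilon$ (Kalai et al., 2008).

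*Relaxation* minimizes a convex surrogate loss. In the worst case its error is an unbounded multiple of opt, even on Gaussian inputs (Diakonikolas et al., 2020).

*Lifting* fits a polynomial and reaches $\mathrm{opt}+\epsilon$ (Kalai et al., 2008). Its cost is $n^{\mathrm{poly}(1/\epsilon)}$, which statistical query algorithms cannot avoid (Diakonikolas et al., 2021). The natural goal in fully polynomial time is therefore $O(\mathrm{opt})+\epsilon$.

*Localization* meets this goal by refining a halfspace on ever thinner bands around its boundary (Awasthi et al., 2017). It can do so with $\tilde O(n/\epsilon)$ examples (Shen, 2021). Gradient descent on a sigmoid loss also meets the goal (Diakonikolas et al., 2020). The closest method to the one studied here is that of Diakonikolas et al. (2018), which averages within a soft band. It designs the band so that the reweighted inputs remain Gaussian, corrects for their covariance, and replaces each estimate with the next.

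Kaul and Gordon (2017) proposed the simpler procedure in figure 1. They studied its convergence and tested it experimentally, but left its accuracy open.

> **Training.** Set $q_0\equiv1$. For $k=0,\dots,T-1$:
>
> $$v_k=\frac1m\sum_{i=1}^m q_k(x_i)\,y_ix_i,\qquad u_k=\frac{v_k}{\|v_k\|},\qquad q_{k+1}(x)=q_k(x)\,e^{-\beta_k|\langle u_k,x\rangle|}.$$
>
> **Prediction.** For $k=0,\dots,T-1$: with probability $1-e^{-\beta_k|\langle u_k,x\rangle|}$, stop and output $\operatorname{sgn}\langle u_k,x\rangle$. If no layer stops, toss a fair coin.

*Figure 1: SoA with step sizes $\beta_k>0$, and the "smooth list" that it produces. If $v_k=0$, any unit vector may serve as $u_k$.*

There are two reasons to doubt this procedure. First, its early layers are the least accurate, yet they irrevocably classify most of the inputs. Second, it makes no correction for covariance. Within a thin band, the component of the average along the target is tiny, so a slight misplacement of the band can send the next layer in an unrelated direction. We show that small steps overcome both difficulties.

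### 1.1 Our contributions

Progress is measured by the *clock* $t_k=1+\sum_{j<k}\beta_j$. For each $i\ge0$, the first layer $u_k$ with $t_k\ge2^i$ is called a *checkpoint*. Throughout, $\epsilon,\delta\in(0,1/2)$.

*How accurate is the list?* On Gaussian inputs, it is within a constant factor of the best halfspace.

**Theorem 1** *There are absolute constants $c,C$ with the following property. Let the inputs be standard Gaussian and the labels arbitrary. Run SoA with $\beta_k=c/t_k$ for any number $T\ge C\epsilon^{-2}\log^2(1/\epsilon)$ of iterations, and put $d=n+\log\frac1{\epsilon\delta}$. Each of the following holds with probability at least $1-\delta$.*

1. *With $m\ge Cd\log(1/\epsilon)/\epsilon$ examples, the list has error at most $C\,\mathrm{opt}+\epsilon$.*
2. *With $m\ge Cd/\epsilon$ examples and as many held out, the best of the first $C\log(1/\epsilon)$ checkpoints on the held-out data is a halfspace of error at most $C\,\mathrm{opt}+\epsilon$.*

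The algorithm need not know opt. Part 2 matches the lower bound $\Omega((n+\log\frac1\delta)/\epsilon)$ for noiseless labels (Long, 1995) whenever $\epsilon\ge e^{-n}$.

Kaul and Gordon asked in particular whether SoA can surpass the best smooth halfspace, meaning a list with one layer. On Gaussian inputs, one layer with step at most $B$ tosses its coin with probability $\Omega(1/(1+B))$. So SoA surpasses all such classifiers once $\mathrm{opt}+\epsilon$ is below a constant multiple of $1/(1+B)$.

Theorem 1 follows from a result about *benign* distributions (definition 5). In these, the margin along a target $w^*$ has bounded density and the inputs are subgaussian. In every band around the target's boundary, the average is unbiased and the labels favor the target. The labels may already be flipped at a constant rate, and the directions orthogonal to $w^*$ may be discrete.

**Theorem 2** *For every $K\ge1$ there are $c,C>0$ with the following property. Draw $m\ge(n+\log\frac1{\epsilon\delta})/\epsilon$ examples from a distribution that is $K$-benign around $w^*$. Let an adversary inspect them and change at most $\nu m$ labels. Run SoA with any steps such that $\beta_k\le c/t_k$ whenever $t_k\le1/\epsilon$, and $t_T\ge1/\epsilon$. With probability at least $1-\delta$, the list $f$ satisfies*

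$$\mathbf P\big(f(x)\ne\operatorname{sgn}\langle w^*,x\rangle\big)\le C\big(\nu+\epsilon\log(1/\epsilon)\big),$$

*and some checkpoint with $t_k\le1/\epsilon$ disagrees with $\operatorname{sgn}\langle w^*,x\rangle$ with probability at most $C(\nu+\epsilon)$.*

Other algorithms already achieve error $O(\mathrm{opt})+\epsilon$ on Gaussian inputs, and we do not improve their running time. The main new fact is that SoA achieves it. Two features also go beyond the results we know for any efficient algorithm. Their sample bounds carry logarithmic factors that part 2 of theorem 1 removes. And the constant-factor analyses cited above assume anticoncentration in all directions, whereas theorem 2 assumes it only along $w^*$, in exchange for unbiased averages. Recent work on the hypercube handles fully discrete inputs, and its general bound loses a logarithmic factor in the error (arXiv:2612.31815, Theorem 2.2).

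*Can the list do what efficient linear classification cannot?* It can, on specially constructed data.

**Theorem 3** *For every $\epsilon$ there are a finite step sequence and a sample size $m$, both depending only on $\epsilon$, and a family of finite data sets of unit vectors, such that under the uniform distribution on a data set in the family:*

1. *some halfspace, which computes a conjunction, has correlation at least $1-\epsilon$;*
2. *given the data set, it is NP-hard to find a halfspace with correlation at least $\epsilon$;*
3. *with probability at least $1-\epsilon$, SoA run on $m$ random examples returns a list with correlation at least $1-\epsilon$.*

*Is an assumption on the inputs necessary?* Yes, even without noise.

**Proposition 4** *For every sufficiently small $\gamma>0$, there is a distribution on two unit vectors in the plane, labeled by a halfspace with margin $\gamma$, on which SoA with exact averages has correlation at most $5\gamma\sqrt{\log(1/\gamma)}$ for every step sequence.*

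## 2. Benign data

Fix a unit vector $w^*$. Write $y^\circ$ for a label before the adversary acts, and $y$ for the label afterward. For each example, put $s=\operatorname{sgn}\langle w^*,x\rangle$ and

$$a=|\langle w^*,x\rangle|,\qquad \xi=sx-aw^*,\qquad \eta^\circ=sy^\circ,\qquad\eta=sy.$$

Thus $\xi\perp w^*$ and $yx=\eta(aw^*+\xi)$. For $h\in(0,\infty]$, let $1_h$ indicate the band $a\le h$. Bars denote truncation at one: $\bar h=\min(h,1)$ and $\bar a=\min(a,1)$.

**Definition 5** *A distribution of $(x,y^\circ)$ is $K$-benign around $w^*$ if, for all $h$ and all unit vectors $e\perp w^*$:*

- **(B1)** *$a$ has density at most $K$, $\ \mathbf E\exp(a^2/K)\le2$, and $\mathbf E(\exp(\langle e,\xi\rangle^2/K)\mid a)\le2$;*
- **(B2)** *$\mathbf E(\eta^\circ\xi\mid a)=0$;*
- **(B3)** *$\mathbf E(1_h\eta^\circ a)\ge\bar h^2/K$ and $\mathbf E(1_h\eta^\circ\langle e,\xi\rangle^2)\ge\bar h/K$.*

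Condition (B2) is a version of the classical condition under which linear regression recovers the direction of a single-index model (Li and Duan, 1989).

### 2.1 Examples

Let $y^\circ$ be $s$, flipped with a probability that depends only on $a$ and is bounded away from $1/2$ from below. The distribution is benign, with $K$ independent of $n$, in each of these cases:

- $x$ is standard Gaussian.
- $x$ is uniform on the sphere of radius $\sqrt n$, with $n\ge3$. Normalizing nonzero rotation-invariant inputs leads to this case.
- $\langle w^*,x\rangle$ is standard Gaussian, and the rest of $x$ is independent of it, isotropic, and subgaussian with a fixed constant. For example, the rest may be uniform on a Boolean cube.

The flip probability may even exceed $1/2$ far from the boundary. In the first experiment of Kaul and Gordon, a Gaussian example keeps its label with probability $e^{-\lambda a}$. This is benign for $\lambda\le1/3$. Indeed, $\mathbf E(\eta^\circ\mid a)$ changes sign at most once and is at least $1-2\lambda a$. It therefore suffices to check (B3) for $h\le1$ and $h=\infty$, where this lower bound is enough.

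### 2.2 What a sample inherits

We do not use uniform convergence over lists. In fact, the distribution-independent bound stated as Theorem 1 by Kaul and Gordon cannot hold without further restrictions. On the line, take random labels, and let $\log|x|$ be uniform on a very long interval. The sampled magnitudes are then far apart. A list that visits them in decreasing order has training correlation near one and true correlation zero.

Instead, we follow the trajectory of SoA on the sample itself. Let $\hat{\mathbf E}$ denote the sample mean.

**Lemma 6** *Regularity: after enlarging $K$ to a constant depending only on $K$, the sample in theorem 2 satisfies the following with probability at least $1-\delta$. For all $h$, all $R,t\ge1$, and all unit $e\perp w^*$:*

- **(R1)** *$\hat{\mathbf E}a^2\le K$ and $\hat{\mathbf E}\big(1_h(1+\langle e,\xi\rangle^2)\big)\le K(\bar h+\epsilon)$;*
- **(R2)** *$\hat{\mathbf E}\big(|\langle e,\xi\rangle|-R(1+t\bar a)\big)_+^2\le K\big(\frac1{Rt}+\epsilon\big)$;*
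- **(R3)** *$\|\hat{\mathbf E}(1_h\eta^\circ\xi)\|\le K\sqrt{\epsilon(\bar h+\epsilon)}$;*
- **(R4)** *$\hat{\mathbf E}(1_h\eta^\circ a)\ge\bar h^2/K-K\epsilon\bar h$ and $\hat{\mathbf E}(1_h\eta^\circ\langle e,\xi\rangle^2)\ge\bar h/K-K\epsilon$.*

We call such a sample *regular*. These conditions mention neither the adversary nor the depth, and the analysis of training is deterministic once they hold. All proofs are in the appendix.

## 3. Stability of the sequence of averages

The notation $\lesssim$, $\asymp$ and $O(\cdot)$ now hides constants depending only on $K$. Split each layer into its component along the target and its *tilt*:

$$u_k=\kappa_kw^*+\theta_k,\qquad\theta_k\perp w^*.$$

Let $v_k^\perp$ be the component of $v_k$ orthogonal to $w^*$, and define

$$\tau_k=\sum_{j<k}\beta_j\kappa_j,\qquad\Theta_k=\sum_{j<k}\beta_j\theta_j,\qquad S(\tau)=\hat{\mathbf E}\big(e^{-\tau a}\eta^\circ\xi\xi^{\mathsf T}\big).$$

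We regard $S(\tau)$ as an operator on the orthogonal complement of $w^*$.

A halfspace with tilt $\theta$ errs on a wedge of probability $O(\|\theta\|)$. A layer with the same tilt does much better, because its confidence on that wedge is also of order $\|\theta\|$. Its contribution to the error is $O(\beta\|\theta\|^2)$. This square is why inaccurate early layers are affordable. Our task is to bound $\sum_k\beta_k\|\theta_k\|^2$.

### 3.1 A budget for the adversary

At clock $t$, the surviving examples lie in a band of width about $1/t$. We charge each corrupted example mainly to the times at which its margin is comparable to that width. Let $N$ be the set of corrupted examples, and put

$$\alpha=\nu+\epsilon,\qquad\varphi(z)=\min(z^{1/2},z^{-1/2}),\qquad\rho(t)^2=\frac{\epsilon+\hat{\mathbf E}\big(1_N\,\varphi(t(\bar a+\epsilon))\big)}{t}.$$

For $1\le t'\le t$, the definition gives

$$\frac\epsilon t\le\rho(t)^2\le\frac\alpha t,\qquad\rho(t')\le(t/t')^{3/4}\rho(t).\tag{1}$$

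In particular, $t\rho(t)$ is nondecreasing. Since $\int_0^\infty\varphi(z)\,dz/z=4$,

$$\int_1^{1/\epsilon}\rho(t)^2\,dt\le4\nu+\epsilon\log(1/\epsilon).\tag{2}$$

So it is enough to keep the tilt within a constant factor of $\rho$. Given $\Lambda\ge1$, call layer $j$ *aligned* if $\kappa_j>0$ and $\|\theta_j\|\le\Lambda\rho(t_j)$.

### 3.2 Two contractions

While the layers are aligned, the nonsmooth dynamics are nearly linear.

**Lemma 7** *Linearization: for every $\Lambda\ge1$ there is $c_*\in(0,1)$, depending on $K$ and $\Lambda$, with the following property. Suppose the sample is regular, $t=t_k\le c_*/\alpha$, the steps $\beta_0,\dots,\beta_k$ are at most $1$, and all layers before $k$ are aligned. Write $\rho=\rho(t)$. Then, with implied constants independent of $\Lambda$:*

*(a) $\langle v_k,w^*\rangle\asymp t^{-2}$. Also $\tau_k\in[(t-1)/2,\,t-1]$, and all eigenvalues of $S(\tau)$ are $\asymp1/t$ for $\tau\in[(t-1)/2,\,t]$.*

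*(b) $v_k^\perp=-S(\tau_k)\Theta_k+O(\rho)$.*

*(c) If layer $k$ is also aligned and $t>2$, then*

$$v_{k+1}^\perp=v_k^\perp-\beta_kS(\tau_{k+1})\theta_k+O\Big(\frac{\beta_k}{t}\Big(\rho+\frac{\|\Theta_k\|}{t}\Big)\Big).$$

Part (b) says that the next average opposes the accumulated tilt. This keeps the band in place. It does not control an individual layer, because normalizing $v_k$ multiplies the remainder by $t^2$. Part (c) supplies that control. The disturbances change slowly, and each layer cancels part of the tilt it inherited. Steps of size $O(1/t)$ make both corrections contractions.

**Lemma 8** *Alignment: there are $c,\Lambda,c_*$, depending only on $K$, with the following property. If the sample is regular and $\beta_k\le c/t_k$ whenever $t_k\le1/\epsilon$, then every layer with $t_k\le c_*/\alpha$ is aligned.*

Once the clock reaches $c_*/\alpha$, the adversary may control the averages. By then, only an $O(\alpha)$ fraction of fresh inputs remains unclassified. Later layers cannot affect the other inputs, so SoA needs no stopping rule.

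## 4. Beyond benign data

On benign data, the list imitates one halfspace. Theorem 3 uses its ability to apply different halfspaces at different scales, the mechanism behind the spirals drawn by Kaul and Gordon. We start from the following result.

**Theorem 9** *(Feldman et al., 2012) For every constant $\epsilon>0$, given labeled points of the Boolean cube, it is NP-hard to find an affine halfspace agreeing with a $1/2+\epsilon$ fraction of them, even when a conjunction agrees with a $1-\epsilon$ fraction.*

Write the points of such an instance with $\pm1$ coordinates, append a constant coordinate, and normalize. This gives examples $(x',y)$ with $\|x'\|=1$. For each level $j\in\{1,\dots,L\}$ and sign $\varsigma\in\{-1,1\}$, create the unit vector

$$x=\big(y(-1)^j\lambda^j,\ \ \varsigma p_j,\ \ \mu x'\big),\qquad p_j=\sqrt{1-\lambda^{2j}-\mu^2},\tag{3}$$

with label $y$. The parameters $L,\lambda,\mu$ depend only on $\epsilon$.

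The first coordinate encodes the label with a sign that alternates across levels. SoA reads it one level at a time. A halfspace gains almost nothing from it, and so must solve the original hard instance. The construction is artificial. It separates SoA from efficient linear classification, but does not show that SoA learns noisy conjunctions in general.

Proposition 4 shows the opposite behavior. Two nearly antipodal examples have slightly unequal probabilities. The average follows this imbalance rather than the margin, and it discounts both examples at almost the same rate. They are exhausted before the imbalance is corrected.

## 5. Conclusion

On Gaussian inputs, averaging and discounting by confidence su for a constant-factor guarantee under arbitrary labels, with nearly optimal data requirements. Neither covariance correction nor revision of earlier layers is needed. Three questions remain.

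*Can the list be shorter?* Our step sizes lead to about $\epsilon^{-2}$ layers. They are dictated by the contractions in lemma 8, but we have no lower bound for arbitrary step sequences.

*What happens when the average is biased?* Without (B2), the early layers can make errors that the list cannot undo. The checkpoints might still approach a good halfspace on general logconcave inputs.

*Do natural data reward depth?* Theorem 3 relies on a planted hierarchy of scales. A comparable separation for a standard statistical model would be more persuasive.

## 6. Appendix

### 6.1 Proof of regularity

Fix a $1/4$-net of the unit vectors orthogonal to $w^*$, of size at most $9^n$. The norm of a vector or symmetric matrix is at most twice the largest absolute value of its linear or quadratic form on the net. Also, every unit vector is twice a convex combination of net vectors (see Vershynin, 2018). All union bounds below are affordable because $m\epsilon\ge n+\log\frac1{\epsilon\delta}$.

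**Conditions (R1), (R3) and (R4).** Divide the range of $a$ into at most $2/\epsilon$ consecutive intervals, each of probability at most $\epsilon$. Call these *shells*, and call their initial unions *grid bands*.

Let $B$ be a shell or grid band, and suppose $\mathbf E(\exp(|X|/C)\mid a)\le2$ on $B$ for a constant $C$. Then $\mathbf E|1_BX|^j\le2\mathbf P(B)\,j!\,C^j$ for all $j\ge2$. Bernstein's inequality gives

$$|(\hat{\mathbf E}-\mathbf E)(1_BX)|\lesssim\sqrt{\epsilon\mathbf P(B)}+\epsilon\tag{4}$$

except with probability $2\exp(-C'm\epsilon)$, where the constant $C'$ may be as large as we wish.

Apply (4) to

$$X=1,\quad\langle e,\xi\rangle^2,\quad\eta^\circ\langle e,\xi\rangle,\quad\eta^\circ\langle e,\xi\rangle^2$$

for $e$ in the net, and extend it to all $e$. In particular, each shell contributes $O(\epsilon)$ to both the true and empirical means of $1+\langle e,\xi\rangle^2$. Every band differs from a grid band by part of one shell. So, for all $h$, the four deviations on $\{a\le h\}$ are $O(\sqrt{\epsilon\bar h}+\epsilon)$. With (B1)–(B3) and the arithmetic–geometric mean inequality, this proves (R3) and the second halves of (R1) and (R4).

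Bernstein's inequality also gives $\hat{\mathbf E}a^2\lesssim1$. On a grid band with endpoint $h\le1$, apply (4) to $\eta^\circ a/h$. On a wider grid band $B$, the subgaussian variable $1_B\eta^\circ a$ has deviation $O(\sqrt\epsilon)$. A partial shell ending at $h$ contributes $O(\epsilon h)$ if $h\le1$. Otherwise it contributes $O(\sqrt\epsilon)$, by Cauchy–Schwarz. Thus the deviation of $1_h\eta^\circ a$ is $O(\bar h\sqrt{\epsilon\bar h}+\epsilon\bar h)$ for all $h$, which completes (R4).

**Condition (R2).** Let $e$ be in the net. Let $R\in[1/4,2/\epsilon]$ and $t\in[1,2/\epsilon]$ be powers of two. Put $r=1+t\bar a$ and $X=(|\langle e,\xi\rangle|-Rr)_+^2$. When $X>0$, we have $X\le\langle e,\xi\rangle^2-R^2r^2$. By (B1),

$$\mathbf E\exp(X/K)-1\le2\,\mathbf E\exp(-R^2r^2/K)\lesssim R^{-2}\,\mathbf Er^{-2}\lesssim\frac1{Rt}.$$

The exponential Markov inequality gives $\hat{\mathbf E}X\lesssim1/(Rt)+\epsilon$, except with probability $\exp(-C'm\epsilon)$. Jensen's inequality extends this to every unit $e$, with $R$ doubled. Since $X$ is nonincreasing in $R$ and $t$, rounding them down covers all $R,t\ge1$. ∎

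### 6.2 Proof of linearization

Drop the index $k$ from $q,\tau,\Theta,\beta,\kappa$, and put

$$\sigma=\Lambda t\rho,\qquad p=e^{-\tau a}.$$

By (1), $\sigma\le\Lambda\sqrt{c_*}$, and $t\epsilon,t\nu\le c_*$. We may therefore take these three quantities smaller than any given positive constant depending on $K$ and $\Lambda$. An aligned layer has $\|\theta_j\|\le\Lambda\sqrt\alpha\le1/2$, and so $\kappa_j\ge1/2$. This gives the stated range of $\tau$. In particular, $\tau\ge t/4$ when $t>2$.

Since $t_{j+1}\le2t_j$, comparing sums with integrals and using (1) gives

$$\sum_{j<k}\beta_j\|\theta_j\|\lesssim\sigma,\qquad\sum_{j<k}\beta_j\|\theta_j\|^{5/4}\lesssim t(\sigma/t)^{5/4}.\tag{5}$$

The second bound uses $\frac34\cdot\frac54<1$.

**Ideal weights.** Let $H$ be exponential with rate $\tau$, with $H=\infty$ if $\tau=0$. Then $p=\mathbf P_H(a\le H)$, and $\mathbf E\bar H\asymp1/t$. Define $M(\tau)=\hat{\mathbf E}(e^{-\tau a}\eta^\circ\xi)$. Averaging (R1), (R3) and (R4) over $H$ gives

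$$\hat{\mathbf E}(p\eta^\circ a)\gtrsim t^{-2},\qquad S(\tau)\asymp I/t,\qquad\|M(\tau)\|\lesssim\sqrt{\epsilon/t}\le\rho.\tag{6}$$

These bounds hold for every rate in $[(t-1)/2,t]$. For $t>2$ and such rates, differentiating the density of $H$ gives

$$\|M'(\tau)\|\le K\int_0^\infty|1-\tau h|\,e^{-\tau h}\sqrt{\epsilon(h+\epsilon)}\,dh\lesssim\rho/t.\tag{7}$$

**Notation for the remainder.** For each example, define

$$g_j=\kappa_ja+\langle\theta_j,\xi\rangle,\qquad b=\sum_{j<k}\beta_j|\langle\theta_j,\xi\rangle|,\qquad W=\sum_{j<k}\beta_j(g_j)_-,$$

where $z_-=\max(-z,0)$. Since $|\langle u_j,x\rangle|=|g_j|=g_j+2(g_j)_-$, we have

$$q=pe^{-D},\qquad D=\langle\Theta,\xi\rangle+2W,\qquad|D|\le b.\tag{8}$$

In the proof of (c), put $\zeta=\langle\theta_k,\xi\rangle$ and $W'=W+t(g_k)_-$. In the proofs of (a) and (b), put $\zeta=0$ and $W'=W$.

Fix a unit test vector $e\perp w^*$. Let $Z$ be the mean of $|\langle e,\xi\rangle|$, $\ b/\sum_{j<k}\beta_j\|\theta_j\|$, and, in (c), $|\zeta|/\|\theta_k\|$. Omit any term whose denominator is zero. Then

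$$|\langle e,\xi\rangle|\lesssim Z,\qquad b+t|\zeta|\lesssim\sigma Z.$$

The function $Z$ is a convex combination of functions $|\langle e',\xi\rangle|$ with $e'$ a unit vector. By Jensen's inequality, (R1) and (R2) hold with $Z$ in place of $|\langle e,\xi\rangle|$.

Finally, put

$$r=1+t\bar a,\qquad\omega=e^{-t\bar a/16},\qquad G=\{Z\le2\Lambda r\ \text{ and }\ t\bar a\ge1/\Lambda\}.$$

**Three estimates.** Group the examples according to $\bar a+\epsilon\in(h/2,h]$, where $h=2^i\epsilon$ and $i\ge0$. By (R1) and $t\epsilon\le1$,

$$\hat{\mathbf E}\,\frac{\omega(1+Z^2)}{\varphi(t(\bar a+\epsilon))}\lesssim\sum_hh\big((th)^{1/2}+(th)^{-1/2}\big)e^{-th/32}\lesssim\frac1t.\tag{9}$$

The same bound holds without the denominator, since $\varphi\le1$. It also holds for any $|\langle e',\xi\rangle|$ in place of $Z$. Cauchy–Schwarz and the definition of $\rho$ now control the corrupted examples:

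$$\hat{\mathbf E}(1_N\,\omega Z)\lesssim(t\rho^2)^{1/2}\,t^{-1/2}=\rho.\tag{10}$$

Next consider the examples outside $G$. If $Z>2\Lambda r$, then $1+Z^2\le8(Z-\Lambda r)^2$, and (R2) applies. Otherwise $a<1/(\Lambda t)$, and (R1) applies. Taking $t\epsilon\le1/\Lambda$,

$$\sigma\,\hat{\mathbf E}\big(1_{G^c}(1+Z^2)\big)\lesssim\frac{\sigma}{\Lambda t}=\rho.\tag{11}$$

On $G$, a negative $g_j$ requires $|\langle\theta_j,\xi\rangle|\ge a/2\ge1/(2\Lambda t)$. Hence

$$(g_j)_-\le(2\Lambda t)^{1/4}|\langle\theta_j,\xi\rangle|^{5/4}.$$

By (5) and (9), and by $\|\theta_k\|\le\sigma/t$ in case (c), we get $\hat{\mathbf E}(1_G\omega W')\lesssim\Lambda^{1/4}\sigma^{5/4}/t$. Taking $\sigma\le\Lambda^{-17}$,

$$\Lambda^3\,\hat{\mathbf E}\big(1_G\,\omega(\sigma^2+W')\big)\lesssim\Lambda^{17/4}\sigma^{1/4}\rho\le\rho.\tag{12}$$

**Pointwise bounds.** Every example satisfies $p\lesssim\omega$ and $|q-p|\le b$. If $t>2$, then moreover

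$$(1+ta)\,p\lesssim\omega,\qquad(1+ta)|q-p|\lesssim b.\tag{13}$$

For the second bound, use $|q-p|\le1$ when $ta\le8b$, and $|q-p|\le be^{-ta/8}$ otherwise.

On $G$, we have $b+t|\zeta|\lesssim\sigma\Lambda r$, so we may assume $b+t|\zeta|\le r/8$. Put $P=pe^b$. If $t>2$, then $P\lesssim e^{-ta/8}$, and so $P(1+ta)^4\lesssim\omega$. If $t\le2$, then $r\le3$ and $P\lesssim1\lesssim\omega$. In both cases $Pr^4\lesssim\omega$. Taylor's theorem in (8) gives

$$q\le P,\qquad|q-p|\le Pb,\qquad\big|q-p(1-\langle\Theta,\xi\rangle)\big|\le P(b^2+2W).\tag{14}$$

**Part (a).** We have

$$\big|\langle v_k,w^*\rangle-\hat{\mathbf E}(p\eta^\circ a)\big|\le\hat{\mathbf E}(|q-p|a)+2\,\hat{\mathbf E}(1_N\,pa).$$

For $t\le2$, the right side is $O(\sigma+\sqrt\nu)$ by Cauchy–Schwarz and (R1).

For $t>2$, the quantity $ta|q-p|$ is $O(\sigma\Lambda\omega)$ on $G$ and $O(\sigma Z)$ elsewhere. By (9), (11) and (13), the right side is $O((\sigma\Lambda+t\nu)/t^2)$.

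In both cases, this is an arbitrarily small multiple of $t^{-2}$. The main term is $\gtrsim t^{-2}$ by (6). It is also $\lesssim t^{-2}$, by (R1) when $t\le2$ and by (9) and (13) otherwise. The claim about $S$ is in (6).

**Part (b).** Replace $q$ by $p(1-\langle\Theta,\xi\rangle)$ in $\hat{\mathbf E}(q\eta^\circ\langle e,\xi\rangle)$. By (14), the pointwise change is $O(\Lambda^3\omega(\sigma^2+W))$ on $G$. Elsewhere it is $O(\sigma Z^2)$. By (11) and (12), its mean is $O(\rho)$.

Replacing $\eta$ by $\eta^\circ$ costs $O(\hat{\mathbf E}(1_NqZ))$. We have $q\lesssim\omega$ on $G$, and $q\le p+b\lesssim\omega+\sigma Z$ elsewhere. So this cost is $O(\rho)$ by (10) and (11).

Since $e$ was arbitrary,

$$v_k^\perp=M(\tau)-S(\tau)\Theta+O(\rho).$$

Now apply (6).

**Part (c).** Let $\psi(z)=1-e^{-\beta z}$. For $z\ge0$, we have $\psi(z)\le\beta z$, $|\psi'(z)|\le\beta$ and $|\psi''(z)|\le\beta^2$. The weight removed in iteration $k$, and its linear approximation, are

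$$\Delta=q\,\psi(|g_k|),\qquad\ell=p(1-\langle\Theta,\xi\rangle)\,\psi(\kappa a)+p\,\psi'(\kappa a)\,\zeta.$$

Note that $|g_k|-\kappa a=\zeta+2(g_k)_-$, and that this has absolute value at most $|\zeta|$. By (13), every example satisfies

$$\frac t\beta\Big(|\Delta-p\psi(\kappa a)|+|\ell-p\psi(\kappa a)|\Big)\lesssim b+t|\zeta|\lesssim\sigma Z.\tag{15}$$

On $G$, use the identity

$$\begin{aligned}\Delta-\ell={}&\big(q-p(1-\langle\Theta,\xi\rangle)\big)\psi(\kappa a)+(q-p)\big(\psi(|g_k|)-\psi(\kappa a)\big)\\&+p\big(\psi(|g_k|)-\psi(\kappa a)-\psi'(\kappa a)\zeta\big).\end{aligned}$$

With (14) and $\beta\le t$, it gives

$$\frac t\beta|\Delta-\ell|\,Z\lesssim PZ\Big(ta(b^2+W)+bt|\zeta|+t^2\zeta^2+t(g_k)_-\Big)\lesssim\Lambda^3\omega(\sigma^2+W').$$

By (11), (12) and (15), it follows that $\hat{\mathbf E}(|\Delta-\ell|Z)\lesssim\beta\rho/t$.

For the corrupted labels, we have $(t/\beta)\Delta\le q(ta+t|\zeta|)\lesssim\omega$ on $G$. Elsewhere, $(t/\beta)\Delta\lesssim\omega+\sigma Z$ by (13) and (15). So $\hat{\mathbf E}(1_N\Delta Z)\lesssim\beta\rho/t$ by (10) and (11). Therefore

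$$v_k^\perp-v_{k+1}^\perp=\hat{\mathbf E}(\Delta\eta\xi)=\hat{\mathbf E}(\ell\eta^\circ\xi)+O(\beta\rho/t).$$

Write $\tau'=\tau_{k+1}=\tau+\beta\kappa$. Then $p\psi(\kappa a)=e^{-\tau a}-e^{-\tau'a}$ and $p\psi'(\kappa a)=\beta e^{-\tau'a}$, so

$$\hat{\mathbf E}(\ell\eta^\circ\xi)=M(\tau)-M(\tau')-\big(S(\tau)-S(\tau')\big)\Theta+\beta S(\tau')\theta_k.$$

By (7), $\|M(\tau)-M(\tau')\|\lesssim\beta\rho/t$. Since $p\psi(\kappa a)\lesssim\beta\omega/t$, (9) gives $\|S(\tau)-S(\tau')\|\lesssim\beta/t^2$. This proves (c). ∎

### 6.3 Proof of alignment

We prove by induction that, while $t_k\le c_*/\alpha$,

$$\|\Theta_k\|\le K_1t_k\rho(t_k),\qquad\|v_k^\perp\|\le K_2\,\rho(t_k)/t_k^2.\tag{16}$$

The constants $c,K_1,K_2$ will depend only on the implied constants in lemma 7, which do not depend on $\Lambda$. We can therefore choose them first, then $\Lambda$, and finally $c_*$.

For $k=0$, (16) follows from $\Theta_0=0$ and part (b) of lemma 7.

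Suppose (16) holds at $k$ and all earlier layers are aligned. Write $t=t_k$, $\beta=\beta_k$ and $\rho=\rho(t)$. By part (a), $\kappa_k>0$ and

$$\|\theta_k\|\le\frac{\|v_k^\perp\|}{\langle v_k,w^*\rangle}\lesssim K_2\rho.$$

So layer $k$ is aligned if $\Lambda$ is a large enough multiple of $K_2$. Then $\kappa_k\ge1/2$ and $\|v_k\|\asymp t^{-2}$.

Put $\gamma=\beta/\|v_k\|\asymp\beta t^2$, so that $\beta\theta_k=\gamma v_k^\perp$. The eigenvalues of $\gamma S(\tau_k)$ and $\gamma S(\tau_{k+1})$ are $\asymp\beta t$, and $\beta t\le c$. For small $c$, they lie in $[c_1\beta t,1]$, where $c_1>0$ is a constant.

**The accumulated tilt.** Part (b) gives

$$\Theta_{k+1}=(I-\gamma S(\tau_k))\Theta_k+O(\gamma\rho).$$

Hence, for a constant $C_1$,

$$\|\Theta_{k+1}\|\le(1-c_1\beta t)K_1t\rho+C_1\beta t^2\rho\le K_1t\rho,$$

provided $K_1\ge C_1/c_1$. Since $t\rho(t)$ is nondecreasing, the first half of (16) holds at $k+1$.

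**The next average.** Let $t^\circ=\max(3,\sqrt{6/c_1})$. If $t<t^\circ$, apply part (b) at $k+1$. It gives $\|v_{k+1}^\perp\|\lesssim(1+K_1)\rho(t_{k+1})$. Since $t_{k+1}\le t^\circ+1$, this suffices when $K_2$ is large.

If $t\ge t^\circ$, part (c) gives, for a constant $C_2$,

$$\|v_{k+1}^\perp\|\le(1-c_1\beta t)\frac{K_2\rho}{t^2}+C_2(1+K_1)\frac{\beta\rho}t\le\Big(1-\frac{c_1\beta t}2\Big)\frac{K_2\rho}{t^2},$$

provided $K_2\ge2C_2(1+K_1)/c_1$. On the other hand, (1) gives

$$\frac{\rho(t+\beta)}{(t+\beta)^2}\ge\Big(1+\frac\beta t\Big)^{-11/4}\frac\rho{t^2}\ge\Big(1-\frac{3\beta}t\Big)\frac\rho{t^2}.$$

Since $c_1t/2\ge3/t$, the second half of (16) holds at $k+1$. ∎

### 6.4 Proofs of theorems 2 and 1

**Theorem 2.** Assume the sample is regular, and put $t_*=c_*/\alpha<1/\epsilon$. If $t_*<4$, the claims are trivial for large $C$. Otherwise, let $k$ be the last index with $t_k\le t_*$. By lemma 8, layers $0,\dots,k$ are aligned, and $\tau_k\asymp1/\alpha$.

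Consider a fresh input. Layer $j$ stops with output $-s$ with probability at most $\beta_j(g_j)_-$. The input reaches layer $k$ with probability $q_k$. Thus, whatever the later layers are,

$$\mathbf P(f(x)\ne s)\le\sum_{j<k}\beta_j\,\mathbf E(g_j)_-+\mathbf Eq_k.$$

By (B1), for a constant $C'$,

$$\mathbf E\big((g_j)_-\mid a\big)\le\mathbf E\big((|\langle\theta_j,\xi\rangle|-a/2)_+\mid a\big)\lesssim\|\theta_j\|\exp\Big(-\frac{a^2}{C'\|\theta_j\|^2}\Big).$$

Integrating against the bounded density of $a$ gives $\mathbf E(g_j)_-\lesssim\|\theta_j\|^2$. By alignment, (1) and (2),

$$\sum_{j<k}\beta_j\,\mathbf E(g_j)_-\lesssim\int_1^{1/\epsilon}\rho(t)^2\,dt\lesssim\nu+\epsilon\log(1/\epsilon).$$

The bound $q_k\le e^{-\tau_ka}e^b$ from (8) holds for fresh inputs too. By (5), Jensen's inequality and (B1), $\mathbf E(e^b\mid a)\lesssim1$. So $\mathbf Eq_k\lesssim1/\tau_k\lesssim\alpha$. This proves the bound for the list.

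Some power of two lies in $(t_*/4,t_*/2]$, and its checkpoint $u_j$ has $t_j\in(t_*/4,t_*]$. By alignment and (1), $\|\theta_j\|\lesssim\sqrt{\alpha/t_j}\lesssim\alpha$. By (B1), its disagreement with $s$ is at most

$$\mathbf P(a\le2|\langle\theta_j,\xi\rangle|)\lesssim\|\theta_j\|\lesssim\alpha.\qquad∎$$

**Theorem 1.** Let $\epsilon'$ be a small constant multiple of $\epsilon/\log(1/\epsilon)$ for part 1, and of $\epsilon$ for part 2. Choose a unit vector $w^*$ with error at most $\mathrm{opt}+\epsilon'$, and set $y^\circ=\operatorname{sgn}\langle w^*,x\rangle$. This distribution is benign with an absolute constant $K$.

By a Chernoff bound, the observed labels differ from $y^\circ$ on a fraction $\nu\lesssim\mathrm{opt}+\epsilon'$ of the sample, except with probability $\delta/3$. The steps satisfy $t_{k+1}^2\ge t_k^2+2c$, so $t_T\ge1/\epsilon'$. Theorem 2, with parameters $\epsilon'$ and $\delta/3$, gives part 1.

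It also shows that one of the first $O(\log(1/\epsilon))$ checkpoints has error $O(\mathrm{opt}+\epsilon')$. By Chernoff and union bounds, except with probability $\delta/3$, the true and held-out errors of all these checkpoints agree up to a factor of two and an additive $\epsilon'$. This gives part 2. ∎

### 6.5 Proof of theorem 3

Apply theorem 9 with parameter $\epsilon/4$, and use the construction (3) with $L=\lceil16/\epsilon\rceil$. The conjunction is a halfspace in $x'$, which gives part 1.

**Halfspaces.** For any $w=(w_1,w_2,w')$,

$$\langle w,x\rangle=yV+\mu\langle w',x'\rangle,\qquad V=w_1(-1)^j\lambda^j+w_2\,y\varsigma\,p_j.$$

The variable $V$ is independent of $(x',y)$. For every real $z$,

$$\mathbf P(V>z)-\mathbf P(-V>z)=\frac1L\,\mathbf E_\varsigma\sum_{j=1}^L(-1)^j\Big(1\{w_1\lambda^j+\varsigma w_2p_j>z\}-1\{-w_1\lambda^j+\varsigma w_2p_j>z\}\Big).$$

The points $(\lambda^j,p_j)$ lie in order on a circle. Each indicator therefore equals one on at most two intervals of $j$, and its alternating sum is at most two in absolute value. So the displayed difference is at most $4/L$ in absolute value. The same holds for weak inequalities.

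Replacing $yV$ by $V$ thus changes the correlation by at most $8/L\le\epsilon/2$. Fixing $V$ to the best of its at most $2L$ values leaves an affine halfspace on the original instance. If $w$ has correlation at least $\epsilon$, this halfspace agrees with at least a $1/2+\epsilon/4$ fraction of that instance. Theorem 9 gives part 2.

**SoA.** Number the layers $1,\dots,L$. Put $B=2\log(1/\lambda)$ and $\beta_j=B\lambda^{-j}$. Choose $\lambda$ small enough that

$$L\lambda\le\tfrac14,\qquad e^{-2B\lambda}(1-\lambda^2)\ge1-\epsilon/4.$$

First take $\mu=0$ and exact averages. We claim that $u_j=(-1)^je_1$, where $e_1$ is the first coordinate vector. Suppose this holds for the earlier layers. Then the weights depend only on the level, so $v_j$ is parallel to $e_1$. Level $i$ contributes to $L\langle v_j,e_1\rangle$ with sign $(-1)^i$, and with the following magnitude:

- For $i=j$, it is at least $\lambda^je^{-2B\lambda}\ge\frac34\lambda^j$.
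- For $i>j$, it is at most $\lambda^{j+1}$.
- For $i<j$, put $z=\lambda^{i-j+1}\ge1$. It is at most $\lambda^{j-1}z\lambda^{2z}\le\lambda^{j+1}$.

So level $j$ dominates, which proves the claim and gives $\|v_j\|\ge\lambda^j/(2L)$. An input at level $j$ stops at layer $j$, with the correct output, with probability at least $e^{-2B\lambda}(1-\lambda^2)$. This ideal list has correlation at least $1-\epsilon/2$, and the same is true of it when $\mu>0$.

Now take $\mu>0$ and $m$ examples. Let $q_j^\circ$ be the ideal weights, which are fixed functions of the level. The mean of $q_j^\circ yx$ is within $\mu$ of the ideal average. Its sample mean has mean squared error at most $1/m$, because the inputs are unit vectors. By Chebyshev's inequality, with probability at least $1-\epsilon$, all $L$ sample means are within $\mu+\sqrt{L/(\epsilon m)}$ of the ideal averages.

If the earlier layers are within $\Delta$ of their ideal values, the actual weights differ from $q_j^\circ$ by at most $\Delta\sum_i\beta_i$. The ideal averages are bounded away from zero. By induction, every layer is therefore within $C_\epsilon(\mu+m^{-1/2})$ of its ideal value, where $C_\epsilon$ depends only on $\epsilon$. On unit inputs, the output probabilities are Lipschitz in the layers, with a constant depending only on the steps. Choosing $\mu$ small and $m$ large gives part 3. ∎

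### 6.6 Proof of proposition 4

Put $s=\sqrt{1-\gamma^2}$ and $D=4\gamma\sqrt{\log(1/\gamma)}$. Give the points $x_\pm=(\gamma,\pm s)$ the label $1$ and probabilities $(1\pm D)/2$. The first coordinate classifies them with margin $\gamma$.

Let $Q_\pm$ be their current weighted probabilities, and let $z=(Q_+-Q_-)/(Q_++Q_-)$. The next layer $u$ satisfies

$$\langle u,x_\pm\rangle=\frac{\gamma^2\pm s^2z}{\sqrt{\gamma^2+s^2z^2}}.$$

Suppose $z\in[D/2,D]$ and $\gamma$ is small. Then $u$ is correct on $x_+$ and wrong on $x_-$. Both confidences are at least $1/2$, and the first exceeds the second by at most $5\gamma^2/D$. Since $z=\tanh(\frac12\log(Q_+/Q_-))$, a step $\beta$ decreases $z$ by at most $5\beta\gamma^2/(2D)$. So $z$ stays in $[D/2,D]$ while the total step is at most $2\log(1/\gamma)$.

Cut the list at that total, or at its end if that comes first. If necessary, split one layer into two with the same direction, which does not change the classifier. The part before the cut contributes correlation $D-(Q_+-Q_-)\le D$. If the list continues, an input passes the cut with probability at most $\gamma$. The total correlation is at most $D+\gamma\le5\gamma\sqrt{\log(1/\gamma)}$. ∎
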